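# Trellis: Backward Stable Evaluation of Arithmetic Expressions in Logarithmic Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** A backward error bound describes one order of evaluation, and restructuring a program for parallel execution can destroy it. Brent showed in 1974 that every arithmetic expression with $n$ operations can be evaluated in depth $O(\log n)$, but he proved stability only without division. We treat all four operations. In the standard rounding model (no overflow or underflow, roundoff below an absolute constant), our compilation scheme Trellis yields programs of size $O(n)$ and depth $O(\log n)$ that use only working-precision arithmetic and tests for zero. Each computed result is a result of the original expression under rounding errors $O(\log n)$ times larger, with division by zero read projectively. For arithmetic expressions typable in Bean, every per-variable backward error bound is preserved up to an absolute constant factor. If comparisons are allowed, all intermediate values can be recovered, which gives componentwise backward stable Sturm counts in logarithmic depth.

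We also treat every recurrence whose steps come from a fixed family of maps that is semialgebraic over $\mathbb Q$ and closed under composition. In a bit model with unbounded exponents, a deterministic scan with $O(\log n)$ rounds returns a trajectory in which each step is exact up to about two units of roundoff in its input and output. The work per step is nearly linear in the word length, with constants depending on the family. The proof rests on a version of the Tarski–Seidenberg theorem that preserves relative error.

## 1 Introduction

Regrouping the operations of a numerical program leaves its exact meaning unchanged, but it can change its floating-point behavior completely. This matters most for parallel execution, which depends on regrouping. The standard example is the Sturm recurrence for a symmetric tridiagonal matrix. Evaluated in order, it is *backward stable*: it counts the eigenvalues of a matrix whose entries are relatively close to the given ones [Kahan 1966]. Evaluated as a parallel prefix product of $2\times2$ matrices, it is unstable [Mathias 1995]. Such examples have suggested a trade-off between parallelism and stability [Demmel 1993].

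The Bean language of Kellison, Zielinski, Bindel and Hsu [2025] makes the question precise. Its type system bounds the backward error of any arithmetic expression in which each perturbable variable occurs once. Brent [1974] showed that all such expressions have parallel programs of logarithmic depth. He proved backward stability for expressions without division [Brent 1973], but that analysis does not carry over to division, and the general case was left open. Can the depth of Brent's programs be combined with the error bounds of Bean's?

**Challenges.** There are two obstacles. First, *parallelization introduces sharing*. A balanced program summarizes a subcomputation by a few numbers and uses them several times, and different uses demand different perturbations. This is the situation that Bean's linear types exclude. Second, *the summaries can be arbitrarily ill-conditioned*. Even a correctly rounded matrix product may have lost information that sequential evaluation keeps.

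**Solution.** We choose summaries for which any small perturbation can be traded for small perturbations of the argument and the result. Each use of a summary can then dispose of its own error, so the summary can be shared. The errors end up on the edges of the original expression, where they act as ordinary rounding errors. Across the levels of the parallel program they add, and they are never amplified.

**Contribution 1: A stable compilation scheme (Sections 3 and 5).** In the standard rounding model, Trellis compiles any arithmetic expression to linear size and logarithmic depth, and the result simulates a rounded run of the source. This resolves the case Brent left open, for programs that may test for zero. No condition number enters the bounds.

**Contribution 2: Preservation of error bounds (Section 4).** Bean's bounds for arithmetic expressions survive compilation up to a constant factor. Using comparisons, we also obtain Sturm counts in depth $O(\log n)$ with componentwise backward error $O(\log n)$ times the roundoff.

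**Contribution 3: General recurrences (Section 6).** Suitable summaries exist for every semialgebraic family of maps over $\mathbb Q$. If the family is closed under composition, they give a deterministic, stable parallel scan in a bit model. Examples include linear recurrences and Riccati recursions of any fixed dimension.

## 2 Background and Overview

### 2.1 Rounding Errors and Runs

For real vectors or matrices, write $x\approx_\eta y$ if $x_i=e^{\delta_i}y_i$ with $|\delta_i|\le\eta$ for every entry. This is the relative precision metric of Olver [1978]. It preserves signs and zeros. We often use the following fact: if no two terms of a sum have opposite signs, and each term moves by at most $\eta$ in this metric, then so does the sum.

As in Bean, each arithmetic operation returns $(x\ \mathrm{op}\ y)e^\delta$ for an arbitrary $|\delta|\le\varepsilon$. Here $\varepsilon=u/(1-u)$ and $u$ is the unit roundoff. There is no overflow or underflow. Sign changes and tests are exact.

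A *program* is an acyclic network of arithmetic gates, constants $0,\pm1$, and selection gates. A selection gate returns one of two operands according to a *zero test* or, where stated, a *comparison*. Size is the number of gates, and depth is the length of the longest path.

To give division by zero a meaning, we use values in $\mathbb R\cup\{\infty,\bot\}$. A vector $x\in\mathbb R^2$ has value $\operatorname{val}(x)=x_1/x_2$ if $x_2\ne0$, value $\infty$ if $x_2=0\ne x_1$, and value $\bot$ if $x=0$. Values combine as fractions do:
$$x\pm y=(x_1y_2\pm y_1x_2,\ x_2y_2),\qquad x\times y=(x_1y_1,\ x_2y_2),\qquad x/y=(x_1y_2,\ x_2y_1).\tag{1}$$
Multiplication by $e^\delta$ fixes $\infty$ and $\bot$. Programs store a value as its *canonical vector*, which is $(r,1)$, $(1,0)$ or $(0,0)$. An operation on values takes at most one rounded operation and a few zero tests.

An *expression* $E$ is a binary tree with operations $+,-,\times,/$ at its internal nodes and real inputs at its leaves. Inputs may repeat. Let $h(v)$ be the number of operations on the path from an operation node $v$ to the root, including both ends.

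**Definition 2.1 (Run).** Given a real number $\delta_v$ for each operation node, the *$\delta$-run* of $E$ gives each leaf its exact input. It gives each operation node $v$ the exact result of its operation on the values of its children, multiplied by $e^{\delta_v}$.

Ordinary floating-point evaluation is a run with all $|\delta_v|\le\varepsilon$.

### 2.2 A Motivating Example

If one operand in (1) is fixed, the operation is a linear map of the other. A chain of operations is therefore a product of $2\times2$ matrices, which can be formed in any order. For example, as a function of $x$,
$$a+\frac b{x+c}\qquad\text{has matrix}\qquad\begin{pmatrix}a&ac+b\\1&c\end{pmatrix}.$$
Take $a=c=1$, $b=u/2$ and $x=-1+\sqrt u$. The true value is $1+\sqrt u/2$. The rounded matrix has all entries equal to $1$, so it returns $1$. Explaining this result requires input perturbations of order $\sqrt u$.

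The lost quantity is the determinant $-b$. Section 5 shows that the four entries together with the determinant are always enough. The difficulty is to compute these five numbers so that they approximate the entries and determinant of one suitable matrix.

## 3 Trellis: A Compiler for Arithmetic Expressions

### 3.1 Normal Forms

Call a matrix $\begin{pmatrix}a&b\\c&d\end{pmatrix}$ *safe* if $(ad)(bc)\le0$, so that its determinant involves no cancellation. Fixing an operand of (1) to a canonical vector gives a matrix with a zero entry. That matrix is safe, and its entries are available without rounding.

**Definition 3.1 (Normal Form).** Let
$$U(m)=\begin{pmatrix}1&m\\0&1\end{pmatrix},\qquad N=\begin{pmatrix}p&q\\c&d\end{pmatrix}.$$
The pair $(m,N)$ is a *normal form* if $N$ is safe and
$$|mc|\le2|p+mc|,\qquad|md|\le2|q+md|.\tag{2}$$
Its *matrix* is the exact product $U(m)N$.

Every safe matrix $M$ has the normal form $(0,M)$.

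### 3.2 Merging

The following procedures have constant size, and all their arithmetic is rounded. `Multiply` returns four matrix entries and a determinant. `Normalize` converts such a 5-tuple to a normal form.

```
Multiply A (m, N) :=                 // A safe, N = [p q; c d]
  for each row (α, β) of A:
    t = α*m + β
    emit the row (α*p + t*c, α*q + t*d)
  emit Δ = det(A) * det(N)

Normalize (a, b, c, d, Δ) :=
  P = a*d;  Q = b*c;  S = P*P + Q*Q
  if S = 0 then (0, [a b; c d])
  else m = a*b*(P+Q)/S;  p = a*P*Δ/S;  q = -b*Q*Δ/S
       (m, [p q; c d])

Merge (m, N) F :=                    // first F, then (m, N)
  F' = Normalize (Multiply N F)
  Normalize (Multiply U(m) F')
```

### 3.3 Compilation

Let $E$ have $n\ge2$ operations, and let $|v|$ be the number of leaves in the subtree rooted at $v$. The nodes with $h(v)\le\lceil\log_2n\rceil$ form the *crown*. They are evaluated as written.

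Partition the other operation nodes into paths by always descending to a child with the most leaves. Write a path as $v_0,\dots,v_k$ from bottom to top. Both children of $v_0$ are leaves. For $i\ge1$, let $\ell_i$ be the child of $v_i$ that is off the path. It is a leaf or the top of another path, and $|v_k|\ge2|\ell_i|$. The path is evaluated as follows.

1. Evaluate $v_0$ as written, giving a canonical vector $x_0$. If $k=0$, stop.
2. From the computed value of $\ell_i$, form the safe matrix $M_i$ of the operation at $v_i$.
3. Combine $(0,M_1),\dots,(0,M_k)$ by `Merge` along an ordered binary tree $T$ with leaves $1,\dots,k$, obtaining $(m,N)$.
4. Compute $z=U(m)(Nx_0)$, and then $\operatorname{val}(z)$, in rounded arithmetic. This is the computed value of $v_k$.

For positive weights $w_i$ with sum $W$, there is an ordered binary tree whose $i$th leaf has depth $d_i\le\log_2(W/w_i)+2$ [Gilbert and Moore 1959]. We take this tree for $T$, with $w_i=|\ell_i|$. Then
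$$d_i+1\le4\log_2\bigl(|v_k|/|\ell_i|\bigr).\tag{3}$$
The resulting program depends only on $E$.

### 3.4 Soundness

**Theorem 3.2 (Stable Parallel Evaluation).** There are absolute constants $C$ and $\varepsilon_0>0$ such that the following holds in the model of Section 2.1, for every expression $E$ with $n\ge2$ operations and every $\varepsilon\le\varepsilon_0$.

1. The compiled program has size at most $Cn$ and depth at most $C\log n$, and it branches only on zero tests. For every input and every execution, its output equals the value at the root of some $\delta$-run of $E$ satisfying
$$|\delta_v|\le C\varepsilon\log n,\qquad\sum_{w\text{ on the path from }v\text{ to the root}}|\delta_w|\le C\varepsilon\,h(v)\tag{4}$$
for every operation node $v$.
2. If comparisons are allowed, a program with the same size and depth bounds outputs a value for every node. There is a single $\delta$-run satisfying (4) such that each output equals the corresponding value of that run times a factor $e^\theta$ with $|\theta|\le C\varepsilon$.

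Thus $\log_2\log_2n+O(1)$ guard bits make the output in part 1 a legal result of the source at the original precision. Every bound proved for all runs in the standard model then applies to it. We prove the theorem in Section 5, after two applications.

## 4 Example Applications

### 4.1 Bean Expressions

The arithmetic expressions typable in Bean, without promotion of intermediate results to discrete type, have the form
$$e::=x\mid e+e\mid e-e\mid e\times e\mid e/e\mid z\times e.$$
Each *linear* variable $x$ occurs once. The *discrete* variables $z$ may repeat, but they must not be perturbed. Each operation above $x$ adds at least $\varepsilon/2$ to its *grade* $r_x$, which is Bean's bound on its backward error. Where Bean would signal a division by zero, we continue according to (1).

**Corollary 4.1.** For $\varepsilon\le\varepsilon_0$, the compiled program for such an expression returns its exact value at inputs $\tilde x\approx_{2Cr_x}x$, with the discrete variables unchanged.

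*Proof.* Take the run from Theorem 3.2 and push its factors from the root to the leaves. At a sum or difference, pass the accumulated factor to both operands. At a quotient, pass it to the numerator. At a product, pass it to an operand that is not a discrete variable. By (1), these steps preserve the value. The factor reaching $x$ is $e^s$, where $s$ is a sum of some of the $\delta_w$ above $x$. By (4), $|s|\le2Cr_x$. ∎

This covers continued fractions with arbitrary signs, including those with severe cancellation.

### 4.2 Sturm Counts

**Corollary 4.2.** Let $A$ be symmetric tridiagonal of order $n\ge2$, with diagonal entries $a_i$ and nonzero off-diagonal entries $b_i$, and let $\sigma\in\mathbb R$. For $\varepsilon\le\varepsilon_0$, a program with comparisons, of size $O(n)$ and depth $O(\log n)$, returns the exact number of eigenvalues below $\sigma$ of a symmetric tridiagonal matrix $\tilde A$. This matrix has the same diagonal as $A$, and $\tilde b_i\approx_{O(\varepsilon\log n)}b_i$.

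*Proof.* Apply Theorem 3.2(2) to the expression $s_1=a_1-\sigma$, $s_i=(a_i-\sigma)-b_{i-1}^2/s_{i-1}$. In the resulting run,
$$s_i=e^{\theta_i}\bigl((a_i-\sigma)-e^{\phi_i}b_{i-1}^2/s_{i-1}\bigr),\qquad\theta_i,\phi_i=O(\varepsilon\log n),$$
and $s_1=e^{\theta_1}(a_1-\sigma)$. Following Kahan [1966], put $\tilde s_i=e^{-\theta_i}s_i$ and $\tilde b_{i-1}=e^{(\phi_i-\theta_{i-1})/2}b_{i-1}$. The $\tilde s_i$ satisfy the exact recurrence for $\tilde A$. Hence $\tilde s_i=\operatorname{val}(D_i,D_{i-1})$, where $D_i$ are the leading principal minors of $\tilde A-\sigma I$ and $D_0=1$.

By Sturm's theorem, the desired count is the number of sign changes in $D_0,\dots,D_n$, ignoring zeros. An interior zero has neighbors of opposite signs, so this is the number of $\tilde s_i$ that are negative or $\infty$. The outputs determine these $n$ bits exactly. A Boolean circuit of linear size and logarithmic depth adds them. ∎

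## 5 Semantics and Metatheory

In this section and Appendix A, $\approx$ means $\approx_{O(\varepsilon)}$ with an absolute constant, and $\varepsilon_0$ is sufficiently small. For $M=\begin{pmatrix}a&b\\c&d\end{pmatrix}$, put
$$\pi(M)=(a,b,c,d,\det M),\qquad\Gamma(M)=\{(x,Mx):x\in\mathbb R^2\}.$$
Write $M\simeq M'$ if $\pi(M)\approx\pi(M')$. If $A$ is safe and $A'\approx A$, then $A'$ is safe and $A'\simeq A$. Likewise, the rounded determinant of a safe matrix is $\approx$ its exact determinant. Matrices may be singular throughout.

### 5.1 Moving Error off a Matrix

The first lemma uses the conformal decomposition of Rockafellar [1969], which in the plane is elementary.

**Lemma 5.1 (Transfer).** If $\pi(M)\approx_\eta\pi(M')$, then for every $x$ there is an $x'$ with $(x,Mx)\approx_\eta(x',M'x')$. The same holds for row vectors multiplied on the left.

*Proof.* View the four coordinates of $(x,Mx)$ as linear forms in $x$. The zero lines of the nonzero forms include both axes, so they cut the plane into pointed closed sectors. No form changes sign within a sector. Write $x=\lambda g_1+\mu g_2$, where $\lambda,\mu\ge0$ and $g_1,g_2$ span the boundary rays of a sector containing $x$. We can choose each generator $g$ so that $(g,Mg)$ is, up to sign, one of
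$$(1,0,a,c),\quad(0,1,b,d),\quad(b,-a,0,-\det M),\quad(d,-c,\det M,0).$$
Let $g_1',g_2'$ be the corresponding vectors for $M'$, and put $x'=\lambda g_1'+\mu g_2'$. Each coordinate of $(x,Mx)$ is a sum of two terms without opposite signs. Passing to $(x',M'x')$ moves each term by at most $\eta$. For row vectors, transpose. ∎

**Lemma 5.2 (Rigidity).** If $(m,N)$ is a normal form, $U'\approx U(m)$ and $N'\approx N$, then $U'N'\simeq U(m)N$.

*Proof.* The top left entry changes by $O(\varepsilon)(|p|+|mc|)$, and $|p|+|mc|\le5|p+mc|$ by (2). The top right entry is similar. Each bottom entry is a single product. Finally, $\det U'\approx1$ and $\det N'\approx\det N$. ∎

### 5.2 Correctness of Merging

**Lemma 5.3 (Multiply).** Let $A$ be safe, and let $(m,N)$ be a normal form with matrix $M$. The output of `Multiply` is $\approx\pi(A'M)$ for some $A'\approx A$.

*Proof.* Fix a row $(\alpha,\beta)$ of $A$. Collecting rounding factors gives $(\alpha,t)=(\alpha,\beta)U'$ with $U'\approx U(m)$. Similarly, the emitted row is $(\alpha,t)N'$ with $N'\approx N$. By Lemma 5.2, $U'N'\simeq M$. By Lemma 5.1, the emitted row is therefore $\approx(\alpha',\beta')M$ for some $(\alpha',\beta')\approx(\alpha,\beta)$.

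The two rows $(\alpha',\beta')$ define $A'$. Since $A$ and $N$ are safe, the emitted determinant is $\approx\det A\det N\approx\det(A'M)$. ∎

This is the step that makes sharing possible. The two rows perturb $M$ differently, but the conclusion leaves $M$ unperturbed. In Bean's terms, $M$ behaves as a discrete variable.

**Lemma 5.4 (Normalize).** On an input $\approx\pi(M)$, `Normalize` returns a normal form whose matrix is $\simeq M$.

*Proof.* Let plain letters denote the quantities obtained exactly from $\pi(M)$, and let hats denote computed ones. Then $\hat S\approx S$. If $S=0$, then $ad=bc=0$, so $M$ is safe and the claim is immediate.

Otherwise, $\Delta=P-Q$ gives
$$p+mc=a\,\frac{P(P-Q)+Q(P+Q)}S=a,\qquad q+md=b\,\frac{P(P+Q)-Q(P-Q)}S=b.$$
Moreover, $pd=P^2\Delta/S$ and $qc=-Q^2\Delta/S$. Hence $N$ is safe and $\det N=\Delta$. Its entries are computed from the input without cancellation. So $\hat N\approx N$, the matrix $\hat N$ is safe, and $\det\hat N\approx\Delta$.

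Put $\bar m=|ab|(|P|+|Q|)/S$. Then $|m|\le\bar m$ and $|\hat m-m|=O(\varepsilon)\bar m$. Also,
$$\bar m|c|=|a|\,\frac{|Q|(|P|+|Q|)}S\le\tfrac32|a|.$$
It follows that $|p|\le\frac52|a|$ and $|\hat p+\hat m\hat c-a|=O(\varepsilon)|a|$. Furthermore,
$$|\hat m\hat c|\le\bigl(\tfrac32+O(\varepsilon)\bigr)|a|\le2|\hat p+\hat m\hat c|.$$
The second column is handled in the same way, using $\bar m|d|\le\frac32|b|$. ∎

**Lemma 5.5 (Merge).** Suppose `Merge` receives normal forms with matrices $G_2=U(m)N$ and $G_1$. It returns a normal form with some matrix $G$. For every $(x,z)\in\Gamma(G)$, there are $(x^{(j)},z^{(j)})\in\Gamma(G_j)$, for $j=1,2$, with
$$x\approx x^{(1)},\qquad z^{(1)}\approx x^{(2)},\qquad z^{(2)}\approx z.\tag{5}$$

*Proof.* Let $K$ be the matrix of `F'`. By Lemmas 5.3 and 5.4, both `F'` and the output are normal forms, and
$$K\simeq N'G_1,\qquad G\simeq U'K,\qquad\text{where }N'\approx N,\ U'\approx U(m).\tag{6}$$
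Two applications of Lemma 5.1 give $\xi$ and $x^{(1)}$ with
$$(x,z)\approx(\xi,U'K\xi),\qquad(\xi,K\xi)\approx(x^{(1)},N'G_1x^{(1)}).$$
Put $z^{(1)}=G_1x^{(1)}$. Then $K\xi=DN'z^{(1)}$ for a diagonal matrix $D\approx I$, so $z\approx U'(DN')z^{(1)}$. By Lemma 5.2, $U'(DN')\simeq G_2$. A third application of Lemma 5.1 supplies $(x^{(2)},z^{(2)})$. ∎

The output satisfies Definition 3.1 exactly. The constants in (5) are therefore the same at every merge, however many merges precede it.

### 5.3 Proof of Soundness

*Proof of Theorem 3.2(1).* **Size and depth.** Each path uses $O(k+1)$ gates. The depth from the value of $\ell_i$ to that of $v_k$ is $O(d_i+1)$. Along any route from a leaf of $E$ to the crown, the right sides of (3) telescope to at most $4\log_2(n+1)$. The crown adds depth $O(\log n)$.

**Constructing the run.** Nodes in the crown and on paths with $k=0$ keep their computed values and actual rounding errors. Now fix a path with $k\ge1$. Each node of $T$ is a *block* $B=\{s,\dots,t\}$ and carries a normal form with matrix $G_B$. Call $s-1$ and $t$ its *ends*. Let $\kappa_i\ge1$ be the number of blocks having $i$ as an end.

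Step 4 computes $z=U'N'x_0$ with $U'\approx U(m)$ and $N'\approx N$. By Lemmas 5.2 and 5.1, $(x_0,z)$ is $\approx$ a point in the graph of the root block. Starting from this point, apply Lemma 5.5 down $T$. Every block receives a point $(x_B,z_B)\in\Gamma(G_B)$. Attach $x_B$ to its left end and $z_B$ to its right end. Also attach $x_0$ to position $0$ and $z$ to position $k$.

By (5), the vectors attached to position $i$ form a chain of at most $\kappa_i$ steps, each of which is an instance of $\approx$. Any two of them are therefore within $O(\varepsilon\kappa_i)$.

Leaf $i$ of $T$ receives a point $(\xi_i,M_i\xi_i)$. Give $v_{i-1}$ the value $\operatorname{val}(\xi_i)$ for $1\le i\le k$, and give $v_k$ its computed value. Every $\ell_i$ then has the value that the program used to form $M_i$. Hence $\operatorname{val}(M_i\xi_i)$ is the exact result of the operation at $v_i$ on the values of its children.

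Vectors within $\eta$ of each other have values that differ by a factor $e^\delta$ with $|\delta|\le2\eta$. Including the single roundings at $v_0$ and in the final division, we obtain a run with
$$|\delta_{v_i}|=O(\varepsilon\kappa_i)\qquad(0\le i\le k).\tag{7}$$
Its value at the root of $E$ is the program's output.

**Counting errors.** A block with end $i$ contains $i$ or $i+1$. By (3), $\kappa_i=O(\log n)$, which gives the first bound in (4).

A block with an end at least $j$ either contains $j$ or lies inside $\{j+1,\dots,k\}$. With $d_0=0$, this gives
$$\sum_{i=j}^k\kappa_i\le2(d_j+1)+4(k-j).$$
The route from $v$ to the root meets each path, if at all, in a final segment $v_j,\dots,v_k$. On the first such path, $d_j=O(\log n)$. It enters every later path from $\ell_j$, so the remaining terms $d_j+1$ telescope by (3). The total error on the route is thus $O(\varepsilon)(h(v)+\log n)$. Outside the crown this is $O(\varepsilon h(v))$. Inside the crown, the total is at most $\varepsilon h(v)$. ∎

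Part 2 requires computing the splittings (5). Appendix A does this.

**Remark (Zero Tests).** If no leaf or node of the run has value $0$, then all values are real and all the matrices are nonsingular. In that case no test finds a zero, and the program acts as a fixed circuit of arithmetic gates.

## 6 General Recurrences

Here *semialgebraic* means definable by polynomial inequalities with rational coefficients. We use two standard facts. First-order definitions over such sets can be made quantifier-free (Tarski–Seidenberg). Also, one can select a point from each nonempty member of a semialgebraic family by a semialgebraic function [van den Dries 1984].

Fix semialgebraic sets $X\subseteq\mathbb R^k$ and $W\subseteq\mathbb R^m$, and a semialgebraic map $F:W\times X\to X$. Assume that the maps $F_w=F(w,\cdot)$ are closed under composition. We count bit operations on binary floating-point numbers with unbounded integer exponents.

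**Theorem 6.1 (Stable Scans).** For each such $F$, there is a deterministic algorithm with the following property. Given $x_0\in X$ and $w_1,\dots,w_n\in W$ with $t$-bit significands, where $n,t\ge2$, it returns vectors $x_1,\dots,x_n$ with $t$-bit significands. For each $i$, some $\xi_i\in X$ satisfies
$$\xi_i\approx_{2\varepsilon}x_{i-1},\qquad F_{w_i}(\xi_i)\approx_{2\varepsilon}x_i,$$
where $\varepsilon=u/(1-u)$ and $u=2^{-t}$.

The algorithm performs $O(n)$ tasks in $O(\log n)$ parallel rounds. Each task costs $L\,(\log L)^{O(1)}$ bit operations, where $L$ is $t+\log_2n$ plus the largest bit length of an input exponent. Tasks exchange $O(1)$ numbers with $t+\log_2\log_2n+O(1)$ significant bits. The implied constants depend only on $F$.

For $x_i=A_ix_{i-1}+b_i$ in any fixed dimension, the output is thus an exact trajectory for coefficients within $4\varepsilon$ of the given ones, entry by entry. The theorem also covers the Riccati maps $P\mapsto Q+AP(I+GP)^{-1}A^{\mathsf T}$ with $P,Q,G$ positive semidefinite. Their composition law underlies parallel Kalman filtering [Särkkä and García-Fernández 2021].

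### 6.1 Summaries Always Exist

Tarski–Seidenberg says that the signs of finitely many polynomials in $w$ determine which sign patterns can be attained by varying $z$. The next theorem says the same for values up to relative error.

**Theorem 6.2 (Elimination with Relative Error).** For every finite list $\mathcal P\subset\mathbb Q[w,z]$, where $w$ and $z$ are tuples of variables, there are a finite list $\mathcal Q\subset\mathbb Q[w]$ and constants $C,\eta_0>0$ with the following property. If $\mathcal Q(w)\approx_\eta\mathcal Q(w^*)$ and $\eta\le\eta_0$, then for every $z$ there is a $z^*$ with
$$\mathcal P(w,z)\approx_{C\eta}\mathcal P(w^*,z^*).$$

The proof is in Appendix B. Apply the theorem with $z=(x,y)$. Let $\mathcal P$ consist of the coordinates of $z$ and the polynomials in a quantifier-free description of the graph of $F$. Writing $\Gamma_w$ for the graph of $F_w$, we obtain a general form of Lemma 5.1. For $\eta\le\eta_0$,
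$$\mathcal Q(w)\approx_\eta\mathcal Q(w^*)\ \Longrightarrow\ \text{every point of }\Gamma_w\text{ is within }C\eta\text{ of a point of }\Gamma_{w^*}.\tag{8}$$

We also need to evaluate fixed semialgebraic functions. For a precision $\tau$, put $\lambda=1+2^{2-\tau}$ and $\eta=\ln\lambda$. To *approximate* a real number means to produce a $\tau$-bit floating-point number $\approx_\eta$ it. Appendix C proves the following.

**Lemma 6.3.** Fix a semialgebraic function $g$, and let $\tau$ exceed a constant depending on $g$. At arguments with $\tau$-bit significands and exponents of magnitude at most $H$, the value of $g$ can be approximated with a number of bit operations nearly linear in $\tau+\log(H+2)$. The result has exponent $O(H+\tau)$.

### 6.2 The Scan

*Proof of Theorem 6.1.* With $C$ from (8), fix an integer $K\ge2C+1$. Choose $\tau=t+\lceil\log_2\log_2n\rceil+O(1)$ large enough for Lemma 6.3, and so that
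$$2\eta\le\eta_0,\qquad(K+1)(\lceil\log_2n\rceil+1)\,\eta\le\varepsilon.$$
The relations $\approx_\eta$ and $\approx_{K\eta}$ are semialgebraic in their arguments and $\lambda$. Every function selected below is therefore a fixed semialgebraic function that may take $\lambda$ as an extra argument.

Select $w\circ w'\in W$ with $F_{w\circ w'}=F_wF_{w'}$. Also select $s(\sigma)\in W$ with $\mathcal Q(s(\sigma))\approx_\eta\sigma$ whenever such a point exists. Use a balanced tree of blocks over $1,\dots,n$.

**Upward pass.** Each block stores a floating-point vector $\sigma_B$, which denotes the exact parameter $w_B=s(\sigma_B)$. At leaf $i$, obtain $\sigma_B$ by approximating $\mathcal Q(w_i)$. At a block with earlier child $B_1$ and later child $B_2$, approximate $\mathcal Q(w_{B_2}\circ w_{B_1})$. In both cases $s(\sigma_B)$ exists, and
$$\mathcal Q(w_{\{i\}})\approx_{2\eta}\mathcal Q(w_i),\qquad\mathcal Q(w_B)\approx_{2\eta}\mathcal Q(w_{B_2}\circ w_{B_1}).\tag{9}$$

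**Downward pass.** Each block receives a floating-point pair within $\eta$ of $\Gamma_{w_B}$. The root receives $x_0$ and an approximation of $F_{w_B}(x_0)$. Suppose an internal block receives $(x,z)$. By (8) and (9), we can select $\xi\in X$ with
$$(\xi,\ F_{w_{B_2}}F_{w_{B_1}}\xi)\approx_{K\eta}(x,z).$$
Approximate $\xi$, $F_{w_{B_1}}\xi$ and $F_{w_{B_2}}F_{w_{B_1}}\xi$ by $x'$, $y'$ and $z'$. Pass $(x',y')$ to $B_1$ and $(y',z')$ to $B_2$. This preserves the invariant and moves each outer vector by at most $(K+1)\eta$.

Let $y_i$ be the first vector assigned to position $i$, so that $y_0=x_0$. By (8) and (9), the pair at leaf $i$ is within $K\eta$ of $\Gamma_{w_i}$. Hence $(y_{i-1},y_i)$ is within $\varepsilon$ of $\Gamma_{w_i}$. Rounding $y_i$ to $t$ bits gives $x_i$ and adds at most $\varepsilon$.

**Cost.** Each task approximates $O(1)$ fixed semialgebraic functions of floating-point arguments. The exact parameters $w_B$ are never stored. By Lemma 6.3, the bound $H+\tau$ grows by at most a constant factor per round. All exponents therefore have $O(L)$ bits, and the same lemma gives the cost per task. ∎

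## 7 Related Work

**Automated backward error analysis.** Bean [Kellison et al. 2025] derives compositional bounds by forbidding duplication of perturbed variables. Zielinski and Hsu [2026] allow reuse when the perturbations can be coordinated. Both analyze a given program, whereas we construct a new program that inherits the analysis of the old one. Lemma 5.3 was suggested by Bean's distinction between linear and discrete data.

**Parallel evaluation of expressions.** The size and depth bounds of Theorem 3.2, and the use of linear fractional summaries, are due to Brent [1974]. The closest stability theorem that we know is his result for expressions without division [Brent 1973]. Heavy paths with biased trees are standard [Sleator and Tarjan 1983], as is the two-pass scan [Blelloch 1990]. Our contribution is the merge procedure and its analysis.

**Stability of parallel recurrences.** Demmel [1993] surveys the tension between parallelism and stability, and Mathias [1995] shows that parallel prefix matrix multiplication is unstable. Positive results include parallel Cholesky factorization of positive definite tridiagonal matrices [Bar-On et al. 1997] and normwise stable solvers for block bidiagonal systems [Wright 1992]. Our bounds are componentwise and need no definiteness. Scans of $2\times2$ matrices also appear in recent sequence models [Farsang et al. 2026].

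**Robust representations.** Placing small relative errors on both inputs and outputs is the method behind the differential qd algorithm [Fernando and Parlett 1994]. Normal forms are similar in spirit to relatively robust representations [Dhillon and Parlett 2004].

**Quantifier elimination.** Appendix B adds error estimates to the elimination method of Cohen [1969], in the form due to Muchnik [Michaux and Ozturk 2002]. The closest qualitative results eliminate quantifiers relative to leading terms in henselian valued fields [Basarab 1991; Flenner 2011]. The preparation theorems of Lipschitz geometry are also related [Parusiński 1994]. Theorem 6.2 is a real, quantitative statement of this kind. We know of no earlier use of such statements for parallel rounding error.

## 8 Conclusion and Future Directions

In the standard rounding model, arithmetic expressions can be evaluated in logarithmic depth and linear work while keeping Bean's backward error bounds up to a constant factor. In a bit model, every recurrence drawn from a fixed semialgebraic family closed under composition has a stable parallel scan. Both results come from summaries whose errors can be moved onto their arguments and results.

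**Practical scans.** We have not implemented these algorithms. `Merge` is a short explicit formula, but an implementation would need rescaling to avoid overflow. The constants in Theorem 6.1 come from quantifier elimination and may be enormous, and its tasks use multiword arithmetic internally. It would be valuable to obtain its guarantee for linear recurrences at a cost polynomial in the dimension.

**The logarithmic factor.** We do not know whether the factor $\log n$ in the first bound of (4) can be removed at working precision.

## Appendix A. Recovering Intermediate Values

This appendix proves Theorem 3.2(2). All procedures below have constant size and may use comparisons.

Let $f_1,\dots,f_r$ be linear forms on $\mathbb R^2$, with $r\le6$. Define the *brackets* $[ij]=\det(f_i,f_j)$ and the space $V=\{(f_1(\xi),\dots,f_r(\xi)):\xi\in\mathbb R^2\}$. If $[ij]\ne0$, Cramer's rule gives
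$$v_k=\frac{[kj]v_i+[ik]v_j}{[ij]}\qquad(v\in V).\tag{10}$$

**Lemma A.1 (Extend).** Suppose $f_1,\dots,f_{r-1}$ span the dual of $\mathbb R^2$. Suppose we have numbers $\approx$ all the brackets, and numbers $\hat v_i\approx v_i$ for $i<r$, where $v\in V$. Then we can compute $\hat v_r$ such that $\hat v$ is $\approx$ a point of $V$.

*Proof.* For $i,j<r$ with $[ij]\ne0$, put
$$\mu_{ij}=\frac{|[rj]v_i|+|[ir]v_j|}{|[ij]|},\qquad\mu=\min\mu_{ij}.$$
Each $\mu_{ij}$ can be computed up to $\approx$. Choose a pair with the smallest computed value and evaluate (10). Then $|\hat v_r-v_r|=O(\varepsilon)\mu$.

Consider minimizing $\sum_{i<r}|c_i||v_i|$ subject to $\sum_{i<r}c_if_i=f_r$. This linear program has an optimum supported on linearly independent forms, so its value is $\mu$. Its dual maximizes $f_r(\xi)$ subject to $|f_i(\xi)|\le|v_i|$ for $i<r$. Hence some $w\in V$ has $w_r=\mu$ and $|w_i|\le|v_i|$ for $i<r$.

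For a suitable $\theta=O(\varepsilon)$, the point $v+\theta w$ has last coordinate $\hat v_r$. Its other coordinates are $\approx\hat v_i$. ∎

Repeated extension would increase the error constant at each level. The next lemma resets it.

**Lemma A.2 (Clean).** There are absolute constants $c_0,\eta_1>0$ with the following property. Suppose we have a normal form with matrix $M$ and a vector $\hat v\approx_\eta v\in\Gamma(M)$, where $\varepsilon\le\eta\le\eta_1$. Then we can compute $\hat v'\approx_{O(\eta)}\hat v$ that is within $c_0\varepsilon$ of a point of $\Gamma(M)$.

*Proof.* Use the four coordinate forms of $(\xi,M\xi)$. Up to sign, their brackets are $1$ and the entries of $\pi(M)$. By (2) and safety, these can be computed from the normal form up to $\approx$.

Call a pair with $[ij]\ne0$ *$s$-good* if
$$|[kj]v_i|+|[ik]v_j|\le s\,|[ij]v_k|\qquad\text{for all }k.$$
A 2-good pair exists. For $\gamma>0$, choose a pair maximizing $|[ij]|/((|v_i|+\gamma)(|v_j|+\gamma))$. Comparison with $(k,j)$ gives $|[kj]|(|v_i|+\gamma)\le|[ij]|(|v_k|+\gamma)$, and comparison with $(i,k)$ bounds the other term. Some pair is a maximizer for arbitrarily small $\gamma$, and that pair is 2-good.

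The procedure tests each pair for 3-goodness on the computed data. For small $\eta_1$, some pair passes, and every pair that passes is 4-good. Choose one and recompute all coordinates by (10), obtaining $\hat v'$.

Let $v'\in\Gamma(M)$ have $v_i'=\hat v_i$ and $v_j'=\hat v_j$. By 4-goodness,
$$|v_k'-v_k|\le4(e^\eta-1)|v_k|,\qquad|\hat v_k'-v_k'|=O(\varepsilon)|v_k|.$$
The last constant is independent of $\eta\le\eta_1$. Both claims follow. ∎

*Proof of Theorem 3.2(2).* Call a pair *clean* for $M$ if it is within $c_0\varepsilon$ of $\Gamma(M)$. We show how to split a clean pair $(x,z)$ for $G$ into clean pairs for $G_1$ and $G_2$ that satisfy (5). We use the notation of (6), and we keep all normal forms computed during merging.

By Lemma 5.1, $(x,z)$ is $\approx$ a point of $\Gamma(U'K)$. Consider the six coordinate forms of $(\xi,K\xi,U'K\xi)$. Up to sign, each bracket is $1$, an entry of $\pi(K)$, an entry of $\pi(U'K)$, or an entry of $U'$ times $\det K$. All are computable up to $\approx$, because $U'\approx U(m)$ and $U'K\simeq G$. Two applications of Lemma A.1 compute $y'$ with
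$$(x,y',z)\approx(\xi,K\xi,U'K\xi)\qquad\text{for some }\xi.$$
By Lemma 5.1, $(x,y')$ is now $\approx$ a point of $\Gamma(N'G_1)$. Since $N'\approx N$ and $N'G_1\simeq K$, the same procedure computes $y$ with
$$(x,y,y')\approx(\xi',G_1\xi',N'G_1\xi')\qquad\text{for some }\xi'.$$
Thus $(x,y)$ is $\approx$ a point of $\Gamma(G_1)$. Also, $K\xi=DN'G_1\xi'$ for a diagonal $D\approx I$, and $U'DN'\simeq G_2$. By Lemma 5.1, $(y,z)$ is $\approx$ a point of $\Gamma(G_2)$. Applying Lemma A.2 to both pairs completes the split.

Run the program of part 1. Then, on all paths in parallel, clean the pair $(x_0,z)$ and split down $T$. This adds size $O(n)$ and depth $O(\log n)$. At leaf $i$ of $T$, choose $(\xi_i,M_i\xi_i)$ within $c_0\varepsilon$ of the computed pair.

The construction in Section 5.3 applies to these points and again gives (7), hence (4). Output the value of the first vector at leaf $i$ for the node $v_{i-1}$. It differs from $\operatorname{val}(\xi_i)$ by a factor $e^{O(\varepsilon)}$. Tops of paths and crown nodes already have their values in the run. ∎

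## Appendix B. Elimination with Relative Error

*Proof of Theorem 6.2.* By eliminating one variable at a time, we may assume that $z$ is a single variable. Degrees and derivatives refer to $z$. In this proof, constants depend only on $\mathcal P$, and $\approx$ means $\approx_{O(\eta)}$.

**The list $\mathcal Q$.** Close $\mathcal P$ under four operations: differentiation, taking the leading coefficient, deleting the leading term, and taking the pseudo-remainder of $f$ by $g$ when $\deg f\ge\deg g\ge1$. The pseudo-remainder is the polynomial $R$ with $\deg R<\deg g$ and
$$\operatorname{lc}(g)^ef=Sg+R,\qquad e=\deg f-\deg g+1,\tag{11}$$
for some polynomial $S$. On arguments of positive degree, each operation returns a polynomial of lower degree than its arguments. The closure $\mathcal F$ is therefore finite. Let $\mathcal Q$ list its members that do not involve $z$. It includes every nonzero coefficient of every member.

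Fix $w,w^*$ with $\mathcal Q(w)\approx_\eta\mathcal Q(w^*)$. Write $f$ and $f^*$ for the specializations of a member at $w$ and $w^*$. Call a member *active* if its leading coefficient is nonzero at $w$, or equivalently at $w^*$. After deleting vanishing leading terms, every member agrees at both parameters with zero or with an active member of no greater degree.

List the active members by nondecreasing degree. We prove the following for every initial segment $\mathcal G$ that contains the active constants.

> There is an increasing piecewise linear bijection $h:\mathbb R\to\mathbb R$, with all slopes $\approx1$, such that $g^*(h(z))\approx g(z)$ for all $g\in\mathcal G$ and $z\in\mathbb R$.

For the full list, $z^*=h(z)$ proves the theorem. For the constants, take $h$ to be the identity. The list has bounded length, so the implied constants may grow at each step.

**The induction step.** Let $f$ be the next member. The set $\mathcal G$ contains $f'$ and all nonzero derivatives of its own members. Let $Z$ be the finite set of real roots of its members. If $Z$ is empty, then $\mathcal G$ contains only constants and $f$ is linear. In that case, take $h$ to be the translation carrying the root of $f$ to that of $f^*$.

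Now assume $Z\ne\emptyset$, and put $\Phi=f^*\circ h$. The induction hypothesis gives
$$\Phi'\approx f'\quad\text{away from the breakpoints of }h.\tag{12}$$
If $\rho\in Z$ is a root of $g\in\mathcal G$, then $h(\rho)$ is a root of $g^*$. Evaluate (11) at $(w,\rho)$ and at $(w^*,h(\rho))$. The induction hypothesis applies to $R$ and to $\operatorname{lc}(g)$, so
$$\Phi(\rho)\approx f(\rho)\qquad(\rho\in Z).\tag{13}$$

**Matching new roots.** Let $\zeta\notin Z$ be a root of $f$, and let $I$ be its component in $\mathbb R\setminus Z$. It is the only root of $f$ in $I$, since $f'$ has no zero there. Let $\rho$ be a nearest endpoint of $I$. Put $r=|\zeta-\rho|$ and $J=[\zeta-r/2,\zeta+r/2]$.

For every $g\in\mathcal G$, the function $|g|$ is monotone on $I$. For $z\in J$, the number $|g(z)|$ therefore bounds $|g|$ on one of the two outer quarters of $[\zeta-r,\zeta+r]$. Rescaling this interval and using equivalence of norms on polynomials of bounded degree gives
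$$\max_{[\zeta-r,\zeta+r]}\bigl(|g|+r|g'|\bigr)=O(|g(z)|)\qquad(z\in J).\tag{14}$$
By (12) and (13), we have $\Phi(\rho)\approx f(\rho)$ and $\int_\rho^\zeta\Phi'\approx\int_\rho^\zeta f'=-f(\rho)$. Hence
$$|\Phi(\zeta)|=O(\eta)|f(\rho)|=O(\eta r)\max_{[\zeta-r,\zeta+r]}|f'|.$$
By (12), and by (14) for $g=f'$, the derivative $\Phi'$ has constant sign on $J$ and magnitude at least a constant times this maximum. For small $\eta_0$, it follows that $\Phi$ has a zero $\zeta'$ with $|\zeta'-\zeta|=O(\eta r)$.

Let $\varphi$ be the continuous map that is the identity outside $J$, is linear on each half of $J$, and sends $\zeta$ to $\zeta'$. Its slopes are $\approx1$, and it moves points by $O(\eta r)$. By (14), $|g'/g|=O(1/r)$ on $J$, so $g(\varphi(z))\approx g(z)$ for all $g\in\mathcal G$.

Replacing $h$ by $h\circ\varphi$ thus preserves the induction hypothesis, and with it (12) and (13). It also makes $\Phi(\zeta)=0$. Do this for every new root. The modifications take place in disjoint intervals.

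**Completing the step.** Now $\Phi\approx f$ on the set $Z'$ consisting of $Z$ and the roots of $f$. On each component of $\mathbb R\setminus Z'$, both $f$ and $f'$ have constant sign. So $|f|$ increases away from some finite endpoint $\rho$. For an unbounded component, this holds because $|f|\to\infty$.

On that component, the two terms of
$$f(z)=f(\rho)+\int_\rho^zf'$$
do not have opposite signs. Each is $\approx$ the corresponding term for $\Phi$. Therefore $\Phi(z)\approx f(z)$ everywhere. ∎

## Appendix C. Approximating Semialgebraic Functions

We use the following result [Mehlhorn et al. 2015]. The complex roots of a nonzero integer polynomial of bounded degree, with $O(\tau)$-bit coefficients, can be approximated to absolute error $2^{-\tau}$ in $\tau(\log\tau)^{O(1)}$ bit operations.

*Proof of Lemma 6.3.* **Polynomials and tests.** At floating-point arguments, a fixed integer polynomial is a sum of $O(1)$ terms, each an $O(\tau)$-bit integer times a power of two. For any fixed $c$, we can find its sign and its value to relative error $2^{-c\tau}$ as follows.

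Discard zero terms. If at most one term remains, we are done. If the largest term exceeds $2^{c\tau+1}$ times the number of terms times the second largest in magnitude, return the largest. Otherwise replace these two terms by their exact sum, which has $O(\tau)$ significant bits, and repeat. There are $O(1)$ repetitions.

By quantifier elimination, we can therefore decide any fixed semialgebraic condition at floating-point arguments within the stated cost.

**The exponent.** Let $x$ be the argument and put $\gamma=g(x)$. First test whether $\gamma=0$, and suppose it is not. Fix a quantifier-free description of the graph of $g$ by integer polynomials of degree at most $D$.

One of these polynomials, $P(x,Y)=\sum a_iY^i$, is not identically zero in $Y$ and vanishes at $\gamma$. Otherwise, all values near $\gamma$ would satisfy the same description. The two largest terms $|a_i\gamma^i|$ and $|a_j\gamma^j|$ differ by a factor of at most $D$. Hence
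$$\log_2|\gamma|=\frac{\log_2|a_i|-\log_2|a_j|}{j-i}+O(1).$$
Trying every $P,i,j$ gives $O(1)$ candidates for $e=\lfloor\log_2|\gamma|\rfloor$, and exact tests identify the right one. Every nonzero $a_i$ satisfies $\bigl|\log_2|a_i|\bigr|=O(H+\tau)$, so $|e|=O(H+\tau)$.

**The significand.** For each $P$ that is nonzero in $Y$, scale $P(x,2^eY)$ by a power of two so that its largest coefficient has magnitude between $1/4$ and $1$. Approximate the coefficients to $2D\tau$ fractional bits, obtaining a polynomial $R$.

Put $y=\gamma/2^e$, so that $1\le|y|<2$. For a polynomial $P$ vanishing at $\gamma$, we have $|R(y)|=O(2^{-2D\tau})$. If all roots of $R$ are at distance at least $\rho\le1$ from $y$, factoring $R$ shows that its Taylor coefficients at $y$ are at most $2^D|R(y)|\rho^{-D}$ in magnitude. The largest of them is bounded below by a positive constant. So $R$ has a root within $O(2^{-2\tau})$ of $y$.

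Approximate all roots of each $R$ to absolute error $2^{-\tau}$. Round their real parts to $\tau$ significant bits and multiply by $2^e$. For large $\tau$, one of these $O(1)$ candidates has relative error at most $3\cdot2^{-\tau}$, and so is $\approx_\eta\gamma$. An exact test selects such a candidate. ∎
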